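# A Short Proof of Tight Bounds for Robust and Adaptive Sequential Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensor scheduling and related tasks, a few elements are selected at each step, and an attacker then disables some of them. Tzoumas, Jadbabaie, and Pappas proposed the algorithm RAM for this problem. Their main theorem bounds its suboptimality by the curvature $\kappa_f$ or the total curvature $c_f$ of the objective $f$. Over several steps, the bounds are $(1-\kappa_f)^4$ for submodular $f$ and $(1-c_f)^5$ for monotone $f$. We give a short proof that uses only the definitions: we replay the attack on RAM against an optimal defender, pair the survivors of the two plays, and sum one chain of inequalities. The proof gives the stronger bounds $1-\kappa_f$ and $(1-c_f)^2$ for every horizon. Both are tight for RAM.

## I. Introduction

Systems with limited power or bandwidth must repeatedly choose which components to use, knowing that some may fail. Two examples, both studied in [1], are:

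- *Navigation.* A vehicle reads a few sensors at each step, and some readings never arrive.
- *Tracking.* A network wakes a few nodes at each step, and the target jams some of them.

To model such tasks, let $\mathcal V_1,\dots,\mathcal V_T$ be disjoint finite sets with union $\mathcal V$. Let $f:2^{\mathcal V}\to\mathbb R$ be non-decreasing with $f(\emptyset)=0$, and fix integers $0\le\beta_t\le\alpha_t\le|\mathcal V_t|$. Write $\mathcal X_{1:t}\triangleq\mathcal X_1\cup\dots\cup\mathcal X_t$. The *Robust Sequential submodular Maximization* (RSM) problem of [1] is

$$
\begin{gathered}
f^\star\triangleq\max_{\mathcal A_1\subseteq\mathcal V_1}\ \min_{\mathcal B_1\subseteq\mathcal A_1}\cdots\max_{\mathcal A_T\subseteq\mathcal V_T}\ \min_{\mathcal B_T\subseteq\mathcal A_T} f(\mathcal A_{1:T}\setminus\mathcal B_{1:T}),\\
\text{s.t. }\ |\mathcal A_t|=\alpha_t,\quad |\mathcal B_t|\le\beta_t,\quad t=1,\dots,T.
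\end{gathered}\tag{1}
$$

Thus $f^\star$ is the value of a finite game in which a defender selects and an attacker removes. A defender who always picks a maximizer in eq. (1), given the play so far, ends with at least $f^\star$ against every attacker.

The main theorem of [1] says that the algorithm *Robust and Adaptive Maximization* (RAM) secures a curvature-dependent fraction of $f^\star$. This paper gives a simpler proof of it.

**Related work in combinatorial optimization.** Without failures, Conforti and Cornuéjols [2] analyzed the greedy algorithm through curvature, and Sviridenko et al. [3] extended curvature to all monotone functions. With failures and $T=1$, Orlin et al. [4] obtained constant factors for small $\beta_1$. Tzoumas et al. [5] introduced the one-step form of RAM, which allows any $\beta_1$, and it was analyzed for non-submodular objectives in [6], [7]. The multi-step bounds appeared in [8] and [1].

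**Related work in control.** Our two constants have appeared for other algorithms, in multi-robot problems with one round of attacks. Schlotfeldt et al. [9, Theorem 1] obtain $1-\kappa_f$ and $(1-c_f)^2$, assuming that the failure-free problem is solved exactly. Their bounds weaken when it is solved approximately. Zhou et al. [10, Theorem 3] obtain one minus the curvature for a rule that uses singleton values alone.

The analyses in [1], [5], and the recent [11] share one plan. They compare the surviving elements with the greedily chosen ones, those with a failure-free optimum, and that optimum with $f^\star$. We know of no earlier analysis of RAM that avoids these intermediate comparisons.

**Contributions.**

- *Short proof.* We compare RAM's survivors directly with those of an optimal defender. One argument covers all four cases of [1, Theorem 10].
- *Stronger bounds.* The argument gives $1-\kappa_f$ and $(1-c_f)^2$ for all $T$ (Theorem 3).
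- *Tightness.* Neither bound can be improved for RAM (Theorem 5). The tightness of RAM's a priori bounds was left open in [1].

**Comparison with the proof in [1].** That proof uses six lemmas and two corollaries, including an induction that interchanges maxima and minima. It also imports greedy guarantees from [2] and [3]. Ours uses none of these results.

We do borrow two ideas. The first is to align two sets and sum their marginal gains. It is standard in analyses of the greedy algorithm, such as [3], and [1, Lemma 22] applies it to RAM's greedy elements with a chain like our ineq. (7). The second is to bound $f^\star$ by letting the attacker remove a prescribed set, as in [4] and [1, Lemma 25].

The new steps are to prescribe the removals that RAM *actually suffered*, and to list each step's surviving baits (defined below) *after* its greedy survivors. The first makes the direct comparison possible. The second saves a curvature factor when $f$ is submodular, which makes the theorem of [2] unnecessary.

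**Organization of the rest of the paper.** Section II recalls RAM, Section III states the bounds, and Section IV concludes. The appendix contains the proofs.

## II. The Adaptive Algorithm RAM

We write $f(v\mid\mathcal X)\triangleq f(\mathcal X\cup\{v\})-f(\mathcal X)$ and $f(v)\triangleq f(\{v\})$.

**Algorithm 1 (RAM [1]).** For $t=1,\dots,T$, with ties broken arbitrarily:

1. Let $\mathcal S_{t,1}$ consist of $\beta_t$ elements $v\in\mathcal V_t$ with the largest values $f(v)$.
2. Start from $\mathcal S_{t,2}=\emptyset$. Repeat $\alpha_t-\beta_t$ times: add to $\mathcal S_{t,2}$ an element $v\in\mathcal V_t\setminus(\mathcal S_{t,1}\cup\mathcal S_{t,2})$ that maximizes $f(v\mid\mathcal R_{1:t-1}\cup\mathcal S_{t,2})$.
3. Output $\mathcal A_t=\mathcal S_{t,1}\cup\mathcal S_{t,2}$, observe the removal $\mathcal B_t$, and set $\mathcal R_t\triangleq\mathcal A_t\setminus\mathcal B_t$.

We call the elements of $\mathcal S_{t,1}$ *baits*, those of $\mathcal S_{t,2}$ *greedy*, and those of $\mathcal R_t$ *survivors*.

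Each selected element is chosen for its marginal gain over some set, which we call its *context*. A bait has context $\emptyset$. A greedy element has context $\mathcal R_{1:t-1}\cup\mathcal S_{t,2}$, with $\mathcal S_{t,2}$ taken just before the element is added.

## III. Suboptimality Guarantees

### A. Curvature and total curvature

The function $f$ is *submodular* if $f(v\mid\mathcal X)\ge f(v\mid\mathcal Y)$ whenever $\mathcal X\subseteq\mathcal Y\subseteq\mathcal V\setminus\{v\}$. The next two definitions are those used in [1], with denominators cleared.

**Definition 1 (Curvature [2]).** For submodular $f$, the curvature $\kappa_f$ is the least number in $[0,1]$ such that $f(v\mid\mathcal V\setminus\{v\})\ge(1-\kappa_f)f(v)$ for all $v\in\mathcal V$.

**Definition 2 (Total curvature [3]).** The total curvature $c_f$ is the least number in $[0,1]$ such that

$$
f(v\mid\mathcal X)\ge(1-c_f)\,f(v\mid\mathcal Y)\qquad\text{for all }v\in\mathcal V\text{ and }\mathcal X,\mathcal Y\subseteq\mathcal V\setminus\{v\}.\tag{2}
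$$

For submodular $f$, the gain $f(v\mid\mathcal X)$ is smallest at $\mathcal X=\mathcal V\setminus\{v\}$ and largest at $\mathcal X=\emptyset$. Hence $c_f=\kappa_f$ in that case.

### B. A priori suboptimality bounds

**Theorem 3 (A priori bounds).** *For any $T\ge1$, let RAM run against any removals $\mathcal B_t\subseteq\mathcal A_t$ with $|\mathcal B_t|\le\beta_t$. Then $|\mathcal A_t|=\alpha_t$ for all $t$, and*

$$
f(\mathcal A_{1:T}\setminus\mathcal B_{1:T})\ge(1-c_f)^2f^\star.\tag{3}
$$

*If $f$ is submodular, then*

$$
f(\mathcal A_{1:T}\setminus\mathcal B_{1:T})\ge(1-\kappa_f)f^\star.\tag{4}
$$

Taking worst-case removals gives all of [1, Theorem 10]. Indeed, since $1-e^{-\kappa_f}\le\kappa_f$, each new factor below is at least the old one.

| Objective | Horizon | [1, Theorem 10] | Theorem 3 |
|---|---|---|---|
| submodular | $T=1$ | $\frac{1-e^{-\kappa_f}}{\kappa_f}(1-\kappa_f)$ | $1-\kappa_f$ |
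| submodular | $T>1$ | $(1-\kappa_f)^4$ | $1-\kappa_f$ |
| monotone | $T=1$ | $(1-c_f)^3$ | $(1-c_f)^2$ |
| monotone | $T>1$ | $(1-c_f)^5$ | $(1-c_f)^2$ |

**Remark 4 (Removals chosen in hindsight).** One could also read the worst-case removal in [1] as chosen after the run, so that it differs from the removals RAM observed. The bounds of [1] follow under this reading too. The proof of ineq. (3) applies to the new removals, with the contexts that RAM actually used. This covers the last three rows of the table. In the first row, RAM observes nothing before selecting, so the two readings coincide.

### C. Tightness

**Theorem 5 (Tightness).** *Fix $T\ge1$, $c\in(0,1)$, and $\epsilon>0$. There is an instance with $c_f=c$ on which the attacker can hold RAM below $((1-c)^2+\epsilon)f^\star$. There is also a submodular instance with $\kappa_f=c$ on which the attacker can hold RAM below $(1-c+\epsilon)f^\star$. Both statements hold however RAM breaks ties.*

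## IV. Conclusion

RAM's a priori guarantees follow from pairing its survivors with those of an optimal defender under the replayed attack. Each pair loses at most two curvature factors, and at most one when $f$ is submodular. The resulting ratios are RAM's exact worst-case ratios as functions of curvature. We do not determine the best ratios achievable by other polynomial-time algorithms.

## Appendix A: Proof of Theorem 3

Fix a run of RAM and its removals $\mathcal B_1,\dots,\mathcal B_T$. By construction, $|\mathcal A_t|=\alpha_t$. Put $\gamma\triangleq1-c_f$.

*Replay the attack.* Play the game (1) a second time, now with an optimal defender. From the set $\mathcal O_t$ selected at step $t$, let the attacker remove exactly $|\mathcal B_t|$ elements, including all of $\mathcal O_t\cap\mathcal B_t$. This is a legal move. The remaining sets $\mathcal Q_t$ satisfy

$$
f(\mathcal Q_{1:T})\ge f^\star,\qquad|\mathcal Q_t|=|\mathcal R_t|,\qquad\mathcal Q_t\setminus\mathcal R_t\subseteq\mathcal V_t\setminus\mathcal A_t.\tag{5}
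$$

The inequality holds because the defender is optimal, and the inclusion holds because $\mathcal Q_t\cap\mathcal B_t=\emptyset$.

*Pair the survivors.* List $\mathcal R_{1:T}$ as $r_1,\dots,r_n$ by increasing $t$. Within each step, put the greedy survivors first, in order of selection, and the surviving baits last. List $\mathcal Q_{1:T}$ as $q_1,\dots,q_n$ so that $q_i$ and $r_i$ belong to the same step and common elements have the same index. This is possible since $|\mathcal Q_t|=|\mathcal R_t|$.

Let $\mathcal C_i\subseteq\mathcal A_{1:T}\setminus\{r_i\}$ be the context of $r_i$. By (5), either $q_i=r_i$, or RAM never selected $q_i$ and so chose $r_i$ while $q_i$ was available. In both cases,

$$
q_i\notin\mathcal C_i\qquad\text{and}\qquad f(r_i\mid\mathcal C_i)\ge f(q_i\mid\mathcal C_i).\tag{6}
$$

*Sum.* Write $r_{<i}\triangleq\{r_1,\dots,r_{i-1}\}$, and define $q_{<i}$ likewise. Applying (2), then (6), then (2) again,

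$$
f(r_i\mid r_{<i})\ \ge\ \gamma\,f(r_i\mid\mathcal C_i)\ \ge\ \gamma\,f(q_i\mid\mathcal C_i)\ \ge\ \gamma^2f(q_i\mid q_{<i}).\tag{7}
$$

Summing over $i$, both ends telescope. Hence $f(\mathcal R_{1:T})\ge\gamma^2f(\mathcal Q_{1:T})\ge\gamma^2f^\star$, which is ineq. (3).

If $f$ is submodular, one of the two factors $\gamma$ in (7) is unnecessary:

- If $r_i$ is greedy, then $r_{<i}\subseteq\mathcal C_i$ by the order of the list, so $f(r_i\mid r_{<i})\ge f(r_i\mid\mathcal C_i)$.
- If $r_i$ is a bait, then $\mathcal C_i=\emptyset$, so $f(q_i\mid\mathcal C_i)\ge f(q_i\mid q_{<i})$.

The same sum now gives $f(\mathcal R_{1:T})\ge\gamma f^\star$. Since $c_f=\kappa_f$, this is ineq. (4). $\blacksquare$

## Appendix B: Proof of Theorem 5

Put $\gamma\triangleq1-c$. Take $s=1/\gamma$ for the first statement and $s=1$ for the second. For $a>0$, define $g_a(0)\triangleq0$ and $g_a(j)\triangleq1+a(j-1)$ for $j\ge1$.

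First let $T=1$. For an integer $k\ge2$, set $\alpha_1=2k$ and $\beta_1=k$. Let $\mathcal V$ be the disjoint union of sets $\mathcal X,\mathcal Y,\mathcal Z$ of sizes $k,k,2k$, and define

$$
f(\mathcal S)\triangleq\Big(1+\frac2k\Big)\,g_\gamma(|\mathcal S\cap\mathcal X|)+\Big(1+\frac1k\Big)\,|\mathcal S\cap\mathcal Y|+g_s(|\mathcal S\cap\mathcal Z|).
$$

All marginal gains are positive. The ratio of an element's smallest gain to its largest is $\gamma$ on $\mathcal X$, $1$ on $\mathcal Y$, and $1/s\ge\gamma$ on $\mathcal Z$. Hence $c_f=c$. For $s=1$, every gain is non-increasing in the set, so $f$ is submodular and $\kappa_f=c$.

The elements of $\mathcal X$ have the largest singleton values, so they are RAM's baits. Over any subset of $\mathcal Y$, a further element of $\mathcal Y$ gains $1+1/k$, whereas an element of $\mathcal Z$ gains $1$. So RAM's greedy elements are those of $\mathcal Y$.

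By removing $\mathcal Y$, the attacker leaves RAM with $f(\mathcal X)$. On the other hand, selecting $\mathcal Z$ guarantees $g_s(k)$, so $f^\star\ge g_s(k)$. Therefore

$$
\frac{f(\mathcal X)}{f^\star}\le\Big(1+\frac2k\Big)\frac{1+\gamma(k-1)}{1+s(k-1)}\ \longrightarrow\ \frac\gamma s\qquad\text{as }k\to\infty.
$$

The limit is $\gamma^2$ for $s=1/\gamma$ and $\gamma$ for $s=1$, as required.

For $T>1$, use a disjoint copy of this instance at each step, and let $f$ be the sum of the $T$ objectives. The curvature and RAM's choices within each copy are unchanged. RAM's value and the lower bound on $f^\star$ are both multiplied by $T$, so the same estimate holds. $\blacksquare$
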